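\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{The Price of Online Database Replacement in Joint Compute-Caching-Communication Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A data-intensive service passes a live stream through a chain of functions, each of which reads from a cached database. When demand changes, databases must be replaced without knowledge of the future. We measure the cost of this uncertainty in a frame-based load model, comparing online policies with a clairvoyant schedule. Let $S$ be the cache size, $L$ the chain length and $N$ the system size. For every $\epsilon>0$, we construct stars of identical servers on which any online policy that serves half of the demand without delay needs extra capacity and extra downloads, by factors whose product is $\Omega(S^{1-\epsilon})$. This holds even with $S$ times more storage, a known Markov law for the demand, and exact predictions for $S^{1-\epsilon}$ frames. In these instances $L$ and $\log N$ are polylogarithmic in $S$. The exponent is optimal: on every star with clients at the hub, an exponential-time randomized policy serves each frame with high probability using three times the capacity, $\poly(L,\log N)$ times the storage and $S\cdot\poly(L,\log N)$ times the downloads. Two functions per service already rule out polylogarithmic factors. In contrast, such factors are achievable for single-function services on arbitrary networks, and for chains with bounded static-to-live data ratio on symmetric networks.
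\end{abstract}
\begin{IEEEkeywords}
Edge computing, caching, service chains, database replacement, competitive analysis, Reed--Muller codes.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Augmented reality and related applications combine live user data with objects drawn from large databases. Their throughput depends jointly on computation, caching and communication (3C): a function can run only where its live and static inputs meet, and either input may be expensive to move.

Cai, Llorca, Tulino and Molisch \cite{cai} formulated the control problem for such services. They described the stability region of a fixed database placement, and the larger region obtained by time-sharing placements under stationary demand. For demand that changes over time, they proposed two heuristic replacement policies and suggested combining them with prediction. This leaves a basic question open. Suppose that some schedule can follow the demand with the given caches and a given volume of downloads. \emph{How many more resources does a controller need if it does not know the future?}

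Classical caching suggests that the answer is small, since a single cache of twice the size stays within a factor of two of the optimal number of downloads \cite{st}. We show that this intuition extends, up to logarithms, to networks in which each request reads one database. It fails for service chains, even when identical servers share one gateway. There the answer can be nearly linear in the cache size, and we prove a matching upper bound.

\subsection{Related Works}

\subsubsection{Control of 3C Networks}
Dynamic routing and processing of service chains is studied in \cite{feng,zhang}, and of service DAGs in \cite{dag}. Stored inputs are included in \cite{deco,poularakis,cai}. We use the service and routing model of \cite{cai}. To our knowledge, no competitive guarantee or impossibility result was known for database replacement in that model.

\subsubsection{Competitive Caching}
Randomized paging has competitive ratio $\Theta(\log S)$ \cite{fiat}. Distributed paging on general networks admits polylogarithmic ratios with polylogarithmically larger caches \cite{abf}, while constant ratios with constant augmentation are impossible for hierarchical cooperative caching \cite{hier}. In these problems a request names one file. Requests for bundles of files are studied in \cite{bundle}, without link or processing capacities.

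\subsubsection{Online Covering and Network Design}
Our policies use the multiplicative updates and randomized rounding of online covering \cite{alon,bn}. Their fractional part is an instance of chasing positive bodies, solved by Bhattacharya, Buchbinder, Levin and Saranurak \cite{bbls}. We include a short proof of the version we need. Our addition is a relaxation of the 3C problem that can be rounded.

The closest earlier lower bound is due to Hoppenworth, Long, Mahabadi and Tarnawski \cite{hlmt}. They prove that online directed Steiner network on $N$ vertices has competitive ratio $\exp(\Omega(\sqrt{\log N}))$. The idea of encoding requests by a hidden low-degree polynomial, whose past values say nothing about future ones, is theirs, and all our converses use it. A star of identical servers, however, has no topology in which to encode constraints. We encode them in the demand, by requesting a whole family of translates of the polynomial at once and letting link capacities spread these requests over the servers. Our two-function bound has the same form as theirs. Our bounds for longer chains concern the replacement problem and make no claim about Steiner networks.

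\subsection{Our Contributions}

\begin{enumerate}
\item We prove a lower bound of $\Omega(S^{1-\epsilon})$ on the product of the capacity, download and delay factors of any online policy that serves a constant fraction of the demand. The instances are stars of quasi-polynomial size with chains of polylogarithmic length (Theorem~\ref{thm:main}).

\item We design an exponential-time policy for stars with clients at the hub whose download factor is $S\cdot\poly(L,\log N)$. The exponent of $S$ is therefore exactly one (Corollary~\ref{cor:tight}).

\item We design policies with polylogarithmic storage and download factors for single-function services on any network, and for any chains on symmetric networks. Their capacity factors are, respectively, constant and linear in the static-to-live data ratio (Theorem~\ref{thm:upper}).

\item In terms of $N$, we show that polylogarithmic extra resources can leave a download factor of $N^{\Omega(1/\log\log N)}$ for chains of polylogarithmic length. With two functions, some factor must be $2^{\Omega(\sqrt{\log N})}$ (Theorem~\ref{thm:size}).
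\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:limits} states the results. Section~\ref{sec:hard} constructs the hard demand, Section~\ref{sec:policy} presents the policies, and Section~\ref{sec:conclusions} concludes. Table~\ref{tab} lists the main symbols. We write $\log$ for $\log_2$.

\begin{table}[t]
\caption{Table of Notations}\label{tab}
\centering\footnotesize
\begin{tabular}{p{1.6cm}p{6.2cm}}
\hline
Symbol & Description\\
\hline
$C_i,C_{ij},S_i$ & Processing, link and storage capacities.\\
$S,L,N$ & Largest cache, longest chain, system size.\\
$\Xi_m,\ \zeta_m\Xi_m$ & Live and static input volumes of function $m$.\\
$\Gamma$ & Static-to-live data ratio.\\
$D(T),D^*(T)$ & Online and clairvoyant download volumes.\\
$\kappa,\chi,R$ & Capacity, storage and download factors.\\
$H,\Delta$ & Lookahead and delay, in frames.\\
\hline
\end{tabular}
\end{table}

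\section{System Model}\label{sec:model}

\subsection{Cache-Enabled Network Model}

The network is a directed graph $(\mathcal V,\mathcal E)$. Node $i$ has processing capacity $C_i$ and integer storage capacity $S_i$, and link $(i,j)$ has capacity $C_{ij}$. We refer to nodes and links as \emph{interfaces} $e$, with capacities $C_e$. The network is \emph{symmetric} if $C_{ij}=C_{ji}$ for all links.

Database $k\in\mathcal K$ has integer size $F_k\ge1$. A \emph{placement} $x$ specifies the databases cached at each node. As in \cite{cai}, they are downloaded from an external repository over a separate backhaul. We assume $S_i\le\sum_kF_k$ and put $S=\max_iS_i$.

\begin{definition}
A \emph{cluster} is a symmetric star. Its hub, the \emph{gateway}, has no storage or processing capacity and is the source and destination of all clients. Its leaves, the \emph{servers}, have $S_i\ge1$. A cluster is \emph{uniform} if all servers and their links are identical and all databases have size one.
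\end{definition}

\subsection{Data-Intensive Service Model}

Client $c$ has a source node, a destination node and a chain of $L_c$ functions. Function $m$ has a database $k_m$, a merging ratio $\zeta_m$, a workload $r_m$ and a scaling factor $\xi_m>0$. Put $\Xi_1=1$ and $\Xi_{m+1}=\xi_m\Xi_m$. Per request, function $m$ consumes live volume $\Xi_m$, static volume $\zeta_m\Xi_m$ and processing $r_m\Xi_m$.

An \emph{efficient route} (ER) \cite{cai} selects a processing node for every function. It includes simple paths that carry the live data from the source through these nodes to the destination. For every $m$, it also includes a simple path from a \emph{static source} of $k_m$ to the node that runs function $m$. The load of an ER on an interface is the total processing or volume that it places there.

Let $L=\max_cL_c$, and define the system size
\[
N=|\mathcal V|+|\mathcal E|+\sum_kF_k+\sum_cL_c .
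\]
The \emph{static-to-live ratio} compares the static data still to be read with the current live volume:
\begin{equation}\label{eq:gamma}
\Gamma=\max_c\ \max_{1\le l\le L_c}\ \frac1{\Xi_l}\sum_{m=l}^{L_c}\zeta_m\Xi_m .
\end{equation}

\subsection{Demand Model}

Time is divided into frames $\tau=1,2,\dots$ of unit length, and capacities are measured per frame. In frame $\tau$, client $c$ has a divisible demand $\lambda^{(c)}(\tau)\ge0$. The demand does not depend on the random choices of the controller. It is \emph{Markov} if $\lambda(\tau)$ is a function of the state of a finite Markov chain, whose law and current state are known to the controller.

\section{Policy Space and Performance Limits}\label{sec:limits}

\subsection{Policy Space}

A policy chooses a placement $x(\tau)$ for each frame, starting from empty caches. Its download volume is
\[
D(T)=\sum_{\tau=1}^T\sum_{i,k}F_k\,[x_{i,k}(\tau)-x_{i,k}(\tau-1)]^+ .
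\]
It may be randomized and use unlimited computation. We describe it by four parameters.
\begin{itemize}
\item \emph{Delay $\Delta\ge0$.} Demand of frame $\tau$ is \emph{served} by assigning it ERs and carrying their loads within frames $\tau,\dots,\tau+\Delta$. Each static source must cache the required database in at least one of these frames. Other demand is lost.
\item \emph{Capacity factor $\kappa\ge1$.} Interface $e$ carries load at most $\kappa C_e$ in every frame.
\item \emph{Storage factor $\chi\ge1$.} Node $i$ always caches total size at most $\chi S_i$.
\item \emph{Lookahead $H\ge0$.} The decisions of an \emph{online} policy in frame $\tau$ depend only on its own randomness and on the history of the demand up to frame $\tau+H$.
\end{itemize}
For $\Delta=0$ and $\kappa=1$, the rates served in frame $\tau$ satisfy the load inequalities that describe the region $\Lambda(x(\tau))$ in \cite[Theorem 1]{cai}. We work at this level of loads and do not analyze packet scheduling.

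A \emph{clairvoyant schedule} knows the entire demand and serves all of it with $\Delta=0$ and $\kappa=\chi=1$. The demand is \emph{feasible} if such a schedule exists. Let $D^*(T)$ be the least download volume of a clairvoyant schedule for the first $T$ frames.

\begin{definition}
On a feasible random demand, a policy has \emph{download factor} $R\ge1$ if
\[
\limsup_{T\to\infty}\frac{\E D(T)}T\le R\,\limsup_{T\to\infty}\frac{\E D^*(T)}T .
\]
Its \emph{served fraction} is the upper limit, as $T\to\infty$, of the expected fraction of the demand of the first $T$ frames that it serves.
\end{definition}

\subsection{Performance Limits}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a constant $A$ such that the following holds for infinitely many $S$. There is a uniform cluster with cache size $S$ and
\[
\Gamma\le S,\qquad L\le(\log S)^A,\qquad \log N\le(\log S)^A,
\]
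and a feasible Markov demand, on which every online policy with $\chi\le S$ and $H\le S^{1-\epsilon}$ has served fraction at most
\[
\frac{8\,\kappa R\,(\Delta+1)}{S^{1-\epsilon}} .
\]
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:hard} and Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
In each case below there is a randomized online policy with $H=\Delta=0$ such that, for every feasible demand, each frame is served in full with probability at least $1-1/N$, and
\[
\E D(T)\le R\,D^*(T)+D_0\quad\text{for all }T,
\]
where $D_0$ depends only on the system.
\begin{enumerate}
\item[(i)] Any network with $L=1$:\\ $\kappa=3$, $\chi=O(\log N)$, $R=O(\log^2N)$.
\item[(ii)] Any symmetric network and any chains:\\ $\kappa=3(1+2\Gamma)$, $\chi=O(\log N)$, $R=O(\log^2N)$.
\item[(iii)] Any cluster and any chains:\\ $\kappa=3$, $\chi=O(L^4\log N)$, $R=O(SL^4\log^2N)$.
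\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:policy} and Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{corollary}\label{cor:tight}
On clusters, with $H=\Delta=0$ and $\chi=\poly(L,\log N)$, a served fraction of at least $1-1/N$ is achievable with
\[
\kappa R\le\min\{S,1+\Gamma\}\cdot\poly(L,\log N).
\]
For no $\epsilon\in(0,1)$ can the minimum be replaced by its $(1-\epsilon)$th power, even for served fraction $1/2$.
\end{corollary}
\begin{IEEEproof}
Parts (ii) and (iii) of Theorem~\ref{thm:upper} give the bound. For the converse, apply Theorem~\ref{thm:main} with $\epsilon/2$. On those instances every $\poly(L,\log N)$ is $S^{o(1)}$, whereas served fraction $1/2$ requires $\kappa R\ge S^{1-\epsilon/2}/16$.
\end{IEEEproof}

The next theorem measures the loss against the system size, and shows that it begins with the second function.

\begin{theorem}\label{thm:size}
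\begin{enumerate}
\item[(i)] For every integer $A\ge1$ there are a constant $c_A>0$ and arbitrarily large uniform clusters with $L\le(\log N)^{4A+2}$, each with a feasible Markov demand, such that every online policy with
\[
\kappa,\chi,\Delta+1\le(\log N)^A,\quad R,H\le N^{c_A/\log\log N}
\]
has served fraction at most $(\log N)^{-A}$.
\item[(ii)] There are arbitrarily large uniform clusters with $L=2$, each with a feasible Markov demand, such that every online policy with
\[
\kappa,\chi,\Delta+1,R,H\le2^{\sqrt{\log N}/20}
\]
has served fraction at most $2^{-\sqrt{\log N}/20}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The converses need no complexity assumption, and better estimation cannot overcome them, because the law of the demand is known. They are consistent with the low-rate replacement result of \cite[Proposition 3]{cai}, which concerns stationary demand and lets the backlog grow.
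\end{remark}

\begin{remark}
The services in the experiments of \cite{cai} have $\Gamma<3$. For them, Theorem~\ref{thm:upper}(ii) gives a constant capacity factor on every symmetric topology.
\end{remark}

\section{Demand That Cannot Be Tracked}\label{sec:hard}

The clairvoyant servers will store translates of one polynomial. The demand discloses one new value of this polynomial at a time, and then tests almost the entire content of every cache against that value. The tests follow the lines used in local decoding of Reed--Muller codes \cite{yekhanin}.

\subsection{The Modulating Process}

Fix finite fields $\F_q\subseteq\F_Q$ and integers $n\ge1$ and $1\le d\le(q-1)/2$. The polynomials over $\F_Q$ in $n$ variables of total degree at most $d$ form a space of dimension
\[
B=\binom{n+d}{n}.
\]
Since $d<q$, no nonzero such polynomial vanishes on $\F_q^n$. We can therefore fix points $p_1,\dots,p_B\in\F_q^n$ at which evaluation is a bijection from this space onto $\F_Q^B$. In particular, $B\le q^n$.

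Let $\mathcal G$ be the set of polynomials $g\in\F_Q[t]$ of degree at most $d$, and let $\mathcal G_\omega=\{g\in\mathcal G:g(0)=\omega\}$.

Time is divided into \emph{epochs} of $B$ \emph{blocks}. Block $j$ has one frame $(j,u)$ for each $u\in\F_q^n$, in a fixed order. Every block receives a fresh uniform value $\omega_j\in\F_Q$. The triple $(j,u,\omega_j)$ is a finite Markov chain.

\subsection{Servers, Databases and Clients}

The cluster has $Q^d$ servers, each with storage $S=q^{n+1}$. There is a \emph{point database} for each triple $(t,y,v)\in\F_q^*\times\F_q^n\times\F_Q$. We use two variants.

\emph{Long chains.} For every $j$, $u$ and $g\in\mathcal G$, client $(j,u,g)$ has $L=q-1$ functions, which read the databases
\begin{equation}\label{eq:point}
(t,\ p_j+tu,\ g(t)),\qquad t\in\F_q^* .
\end{equation}
Links have capacity $1$, and servers have processing capacity $q-1$.

\emph{Two functions.} We add a \emph{line database} for each $(u,g)\in\F_q^n\times\mathcal G$. Client $(j,u,g,t)$ first reads $(u,g)$ and then the database \eqref{eq:point} with this $t$. Links have capacity $q-1$, and servers have processing capacity $2(q-1)$.

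In both variants, the clients with demand in frame $(j,u)$ are those with these indices and with $g\in\mathcal G_{\omega_j}$. Each has demand one. The service parameters are
\[
\Xi_1=\Xi_{L+1}=1,\qquad \Xi_2=\dots=\Xi_L=B,
\]
with $\zeta_m\Xi_m=B$ and $r_m\Xi_m=1$ for all $m$. Thus $\Gamma=LB$.

An ER is \emph{local} if one server runs all its functions and supplies all its static data. A local ER puts load one on each of the two links of that server.

\subsection{The Clairvoyant Schedule}

\begin{proposition}\label{prop:opt}
Both demands are feasible. Averaged over an epoch, a clairvoyant schedule downloads at most $(q-1)/B$ databases per server and frame for long chains, and at most $1+(q-1)/B$ for two functions.
\end{proposition}
\begin{IEEEproof}
Index the servers by $w\in\mathcal G_0$. In each epoch, let $f$ be the polynomial of degree at most $d$ with $f(p_j)=\omega_j$ for all $j$. At the start of the epoch, server $w$ loads the $(q-1)q^n$ databases $(t,y,f(y)+w(t))$. In frame $(j,u)$, it takes the clients whose polynomial is
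\[
g(t)=f(p_j+tu)+w(t).
\]
The map $w\mapsto g$ is a bijection from $\mathcal G_0$ onto $\mathcal G_{\omega_j}$, so every active client is taken once. The server holds all the databases \eqref{eq:point} for this $g$. In the two-function variant it also loads $(u,g)$ for this frame. Local ERs then serve the demand within all capacities.
\end{IEEEproof}

The set of requests in a frame reveals only $\omega_j$. It does not reveal which request the clairvoyant schedule gives to which server. Appendix~\ref{app:lower} shows that cache contents chosen before $\omega_j$ is known are of little use in block $j$. With long chains, an online policy thus pays once per block what the clairvoyant schedule pays once per epoch.

\section{Competitive Replacement Policies}\label{sec:policy}

\subsection{Problem Formulation}

All three policies split ERs into operations that each depend on at most one cached item. We first describe this structure abstractly.

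\subsubsection{Units}
Node $i$ has a finite set of cacheable \emph{units} $u$, with integer weights $1\le F_u\le S_i$. Let $W$ bound the total weight of the units of any node. In parts (i) and (ii) of Theorem~\ref{thm:upper}, a unit is one database at one node. In part (iii), it is an entire cache content.

\subsubsection{Plans and Tallies}
The demand of frame $\tau$ determines three objects:
\begin{itemize}
\item a finite set of \emph{operations} $o$, each needing at most one unit;
\item a polytope $\mathcal Y_\tau$ of \emph{plans} $y=(y_o)\ge0$;
\item at most $J$ \emph{tallies}, which are linear forms $\psi$ with nonnegative coefficients and $\psi(y)\le1$ on $\mathcal Y_\tau$.
\end{itemize}
A typical tally is the load of an interface divided by its capacity. Let $\psi_u(y)$ be the part of $\psi(y)$ due to operations that need $u$. Define
\begin{equation}\label{eq:body}
\mathcal Z_\tau=\{z\ge0:\exists\,y\in\mathcal Y_\tau\ \ \forall\psi,u\ \ \psi_u(y)\le z_u\}.
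\end{equation}
Because loads are tallies, a unit with small $z_u$ can carry only a small share of any capacity. This makes rounding possible.

\subsubsection{Reference Sequences}
A \emph{reference sequence} holds, in every frame, units of total weight at most $S_i$ at each node $i$. Some plan of that frame must use only held units. The indicator vector of the held units then lies in $\mathcal Z_\tau$. The \emph{cost} of the sequence is the total weight of the units it adds, starting from none.

\subsection{Proposed Design}

Given an accuracy $\eta\in(0,1)$, put
\[
\beta=3\eta^{-2}\ln\big(N(2J+N)\big),\qquad \ell=\ln(7SW).
\]
The \emph{mass} of node $i$ is $M_i=\sum_{u\text{ at }i}F_uz_u$. Algorithm~\ref{alg} raises $z$ until it supports the current frame, halves it at overloaded nodes, and caches a random sample.

\begin{algorithm}[t]
\caption{Online Tracking of Placements}\label{alg}
\begin{algorithmic}[1]
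\STATE Set $z_u=1/W$ and draw independent uniform $\vartheta_u\in[0,1]$ for all units.
\FOR{each frame $\tau$}
\WHILE{$z\notin\mathcal Z_\tau$}
\STATE Find $a\ge0$ with $a\cdot z<1\le a\cdot z'$ for all $z'\in\mathcal Z_\tau$.
\STATE Set $z_u\leftarrow z_u(1+\min\{a_u,1\}/F_u)$ for all $u$.
\STATE At every node with $M_i>6S_i$, \emph{halve}: set $z_u\leftarrow\max\{z_u/2,1/W\}$ for its units.
\ENDWHILE
\STATE Sample the units with $\vartheta_u\le\beta z_u$. Node $i$ holds its sampled units if their weight is at most $12\beta S_i$, and otherwise holds nothing.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{proposition}\label{prop:track}
Suppose that the first $T$ frames have a reference sequence of cost $D^\circ$. In these frames, Algorithm~\ref{alg} makes at most $3\ell D^\circ$ iterations and downloads expected weight at most $\beta(14\ell D^\circ+|\mathcal V|)$. In each frame, with probability at least $1-1/N$, it yields a plan $y$ and a vector $\hat y\ge0$ that uses only held units, such that
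\[
|\psi(\hat y)-\psi(y)|\le\eta\quad\text{for every tally }\psi.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:track}.
\end{IEEEproof}

The download factor is governed by $\ell$. It is $O(\log N)$ when units are databases and $O(S\log N)$ when units are cache contents. Theorem~\ref{thm:main} shows that this increase cannot be avoided in general.

\begin{remark}
In parts (i) and (ii), plans can be written as network flows, kept separately for each static source. Each iteration then requires only linear programming of polynomial size. In part (iii) the number of units is exponential, and we make no efficiency claim.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We studied the resources needed to replace databases online under time-varying demand. On clusters, the worst-case product of the capacity and download factors has exponent exactly one in $\min\{S,1+\Gamma\}$, up to factors polynomial in $L$ and $\log N$. Single-function services admit polylogarithmic factors on every network, while two-function services do not, even on uniform clusters.

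The converses are asymptotic worst-case statements, and we make no claim about typical workloads. We have not determined the exact order for chains of constant length, or whether the guarantee of Theorem~\ref{thm:upper}(iii) is attainable in polynomial time.

\appendices

\section{Proofs of the Converse Theorems}\label{app:lower}

\subsection{Common Accounting}

Fix an online policy for either variant of Section~\ref{sec:hard}, and assume $H,\Delta\le q^n$, the length of a block.

\subsubsection{Nonlocal Routes}
The gateway neither processes nor stores. Hence a nonlocal ER sends an intermediate live stream or a static input from the gateway to some server, at load $B$ per request. In both variants, the total capacity of the links leaving the gateway equals the total demand of a frame. Nonlocal ERs therefore contribute at most
\begin{equation}\label{eq:nonlocal}
\kappa/B
\end{equation}
to the served fraction.

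\subsubsection{Old and New Databases}
The \emph{window} of a block consists of that block, the preceding block and the following block, regardless of epoch boundaries. Its \emph{old placement} is the placement in the last frame before the window, or the empty placement if there is no such frame.

Since $H\le q^n$, the old placement depends only on earlier blocks and on the randomness of the policy. It is therefore independent of the value $\omega_j$ of the block. Since $\Delta\le q^n$, every database that a server uses for this block is old at that server or is downloaded by it during the window.

For a frame $(j,u)$ and a server, let $P$ be the set of pairs $(t,v)$ such that $(t,p_j+tu,v)$ is old at the server. Define $P'$ in the same way for its downloads during the window. Put $b=|P|$ and $\nu=|P'|$.

For a quantity $X$ indexed by frames and servers, let $\overline X$ be the upper limit, over increasingly many epochs, of the average of $\E X$ over all frames and servers. Given $j$, each point database $(t,y,v)$ corresponds to exactly one direction, namely $u=(y-p_j)/t$. Each download lies in at most three windows. Hence
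\begin{equation}\label{eq:avg}
\overline b\le\chi S/q^n=\chi q,\qquad \overline\nu\le3R\delta,
\end{equation}
where $\delta$ is the bound per server and frame in Proposition~\ref{prop:opt}.

\subsubsection{An Incidence Bound}
For $Z\subseteq\mathcal G$, let $I(Z,P)$ count the pairs $(g,t)$ with $g\in Z$ and $(t,g(t))\in P$. The following is the standard second-moment argument behind the Johnson bound.

\begin{lemma}\label{lem:inc}
$I(Z,P)\le|P|+|Z|\sqrt{d|P|}$.
\end{lemma}
\begin{IEEEproof}
Let $a_{t,v}$ count the $g\in Z$ with $g(t)=v$. Distinct polynomials agree in at most $d$ points, so $\sum_{(t,v)\in P}a_{t,v}(a_{t,v}-1)\le d|Z|^2$. By Cauchy--Schwarz, $I=I(Z,P)$ satisfies $I(I-|P|)\le d|P||Z|^2$. If $I>|P|$, the left side is at least $(I-|P|)^2$, and the claim follows.
\end{IEEEproof}

\subsection{Long Chains}

Fix a frame and a server. Call $g\in\mathcal G$ \emph{heavy} if $I(\{g\},P)>(q-1)/2$. Let $\pi$ be the probability, given the old placement, that some heavy $g$ has $g(0)=\omega_j$. By independence,
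\begin{equation}\label{eq:pi}
\pi\le\frac{\text{number of heavy polynomials}}{Q}.
\end{equation}

If the server serves any client of this frame locally, then all $q-1$ pairs $(t,g(t))$ of that client lie in $P\cup P'$. So either $\nu\ge(q-1)/2$, or $\mathcal G_{\omega_j}$ contains a heavy polynomial. By \eqref{eq:avg} with $\delta=(q-1)/B$ and Markov's inequality, the first event has average probability at most $6R/B$.

The incoming link of the server limits its local service of this frame to $\kappa(\Delta+1)$ requests. The demand is one request per server and frame. Adding \eqref{eq:nonlocal} and using $R\ge1$, we obtain
\begin{equation}\label{eq:long}
\text{served fraction}\le\kappa(\Delta+1)\Big(\frac{7R}{B}+\overline\pi\Big).
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Fix an integer $h>2/\epsilon$. Let $n$ be a large power of two, and set
\[
q=n^h,\qquad d=q/2-1,\qquad S=q^{n+1}.
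\]
Let $Q$ be the least power of $q$ with $Q\ge S^{2d+3}$. For large $n$,
\[
B\ge\Big(\frac{n+d}{n}\Big)^n\ge\Big(\frac q{2n}\Big)^n\ge n^{(h-2)n}\ge S^{1-\epsilon}.
\]
We have $\Gamma=(q-1)B\le S$ and $L<q\le(\log S)^h$. Moreover $N\le S^{O(1)}Q^{d+1}$, so $\log N=O(q^2\log S)$. Thus $A=2h+2$ works for large $n$.

The lookahead satisfies $H\le S^{1-\epsilon}\le B\le q^n$. We may assume $\Delta\le q^n$, since otherwise the claimed bound exceeds one.

A heavy polynomial passes through at least $d+1$ pairs of $P$ and is determined by them. Since $b\le\chi S\le S^2$, there are at most $S^{2d+2}$ heavy polynomials. By \eqref{eq:pi}, $\pi\le1/S\le1/B$. Hence \eqref{eq:long} is at most $8\kappa R(\Delta+1)/B$, which proves the theorem. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:size}(i)}
Let $h=4A+2$ and let $n$ be a large power of two. Set $d=n$ and $Q=q=n^h$. Then $B\ge2^n$ and $q^n\le N\le q^{3n+3}$. It follows that $L\le(\log N)^h$ and
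\[
n\ge\frac{\log N}{6h\log\log N}.
\]
With $c_A=1/(12h)$, the hypotheses give $R,H\le2^{n/2}$. In particular, $H,\Delta\le q^n$ for large $n$.

We claim that
\begin{equation}\label{eq:johnson}
\pi\le16\,d\,b/(q-1)^2 .
\end{equation}
This is trivial if the right side exceeds one. Otherwise $\sqrt{db}\le(q-1)/4$. Applying Lemma~\ref{lem:inc} to the set $Z$ of heavy polynomials gives
\[
|Z|(q-1)/2\le b+|Z|(q-1)/4 .
\]
So $|Z|\le4b/(q-1)$, and \eqref{eq:pi} implies \eqref{eq:johnson}.

By \eqref{eq:avg}, $\overline\pi\le64n\chi/q$. Thus \eqref{eq:long} is at most
\[
7(\log N)^{2A}2^{-n/2}+64(\log N)^{3A}n^{-4A-1}.
\]
Since $\log N=O(n\log n)$, this is below $(\log N)^{-A}$ for large $n$. \hfill$\blacksquare$

\subsection{Two Functions: Proof of Theorem~\ref{thm:size}(ii)}

Let $n$ be large, and set $d=n$, $Q=q=2^n$ and $\alpha=q^{1/13}$. Then $q\le B\le q^2$ and $N\le q^{2n+5}$, so $\alpha\ge2^{\sqrt{\log N}/20}$. It suffices to show that the served fraction is at most $1/\alpha$ when $\kappa,\chi,\Delta+1,R,H\le\alpha$. We may take $\delta=2$ in \eqref{eq:avg}, so $\overline b\le\alpha q$ and $\overline\nu\le6\alpha$.

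Fix a frame $(j,u)$ and a server. Let $Z$ consist of the $g\in\mathcal G_{\omega_j}$ whose line database $(u,g)$ is old at the server or is downloaded by it during the window. On average over $u$, at most $\alpha q$ old line databases have first coordinate $u$. Each has $g(0)=\omega_j$ with probability $1/q$. Downloads contribute at most $6\alpha$ on average, as in \eqref{eq:avg}. Hence
\[
\overline{|Z|}\le7\alpha .
\]

Put $b_0=q^{4/3}$. If $b\le b_0$, define for each $\omega\in\F_q$
\[
Y(\omega)=\max_{Z'\subseteq\mathcal G_\omega}\Big(I(Z',P)-|Z'|\sqrt{nb_0}\Big)\ge0 .
\]
If $b>b_0$, put $Y(\omega)=0$. The sets $\mathcal G_\omega$ are disjoint. Applying Lemma~\ref{lem:inc} to the union of the maximizing sets gives $\sum_\omega Y(\omega)\le b$. The function $Y$ depends only on the old placement, so
\[
\overline{Y(\omega_j)}\le\overline b/q\le\alpha .
\]

Let $X$ be the demand of this frame that the server serves locally. Its incoming link gives $X\le\alpha^2q$. Since each client has demand one, also $X\le I(Z,P)+I(Z,P')$. We use the first bound when $b+\nu>b_0$. Otherwise we use the second, with the definition of $Y$ for $P$ and Lemma~\ref{lem:inc} for $P'$. In both cases,
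\[
X\le\alpha^2q\,\frac{b+\nu}{b_0}+Y(\omega_j)+\nu+2|Z|\sqrt{nb_0}.
\]
Taking averages,
\[
\overline X\le2\alpha^3q^{2/3}+7\alpha+14\alpha\sqrt n\,q^{2/3}.
\]
The demand is $q-1$ per server and frame. Adding \eqref{eq:nonlocal}, the served fraction is
\[
O\big(\alpha^3\sqrt n\,q^{-1/3}\big)=O\big(\alpha^{-1}\sqrt n\,2^{-n/39}\big),
\]
which is below $1/\alpha$ for large $n$. \hfill$\blacksquare$

\section{Analysis of the Tracking Algorithm}\label{app:track}

\subsection{Number of Iterations}

The set $\mathcal Z_\tau$ is a nonempty polyhedron that is closed under increasing coordinates. If $z\ge0$ lies outside it, a separating inequality has nonnegative coefficients and a positive right side. Rescaling gives the vector $a$ of Algorithm~\ref{alg}. Write $a'_u=\min\{a_u,1\}$. The units held by the reference sequence have $\sum a_u\ge1$, and hence also $\sum a'_u\ge1$.

Initially $M_i\le1$. An update adds total mass $a'\cdot z<1$. A halving leaves mass at most $M_i/2+1$. It therefore restores $M_i\le6S_i$ and removes at least $3S_i-1\ge2S_i$. At all times, $1/W\le z_u\le7S$.

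No mass falls below its initial value, so the mass removed never exceeds the mass added. After $U$ iterations,
\begin{equation}\label{eq:halve}
\sum_{\text{halvings}}S_i\le U/2 .
\end{equation}

Consider the potential
\[
\Phi=\sum_{u\text{ held by the reference}}F_u\ln(7S/z_u)\ge0,
\]
which starts at zero. In each frame, let the reference sequence move first. Adding a unit $u$ raises $\Phi$ by at most $F_u\ell$, and removing a unit does not raise it. Since $\ln(1+s)\ge s\ln2$ on $[0,1]$, an update lowers $\Phi$ by
\[
\sum_{u\text{ held by the reference}}F_u\ln(1+a'_u/F_u)\ge\ln2 .
\]
A halving at node $i$ raises $\Phi$ by at most $S_i\ln2$. By \eqref{eq:halve},
\[
U\ln2\le\ell D^\circ+(U/2)\ln2 .
\]
Hence $U\le3\ell D^\circ$, and in particular every loop terminates.

\subsection{Downloads}

The evolution of $z$ does not depend on the thresholds $\vartheta_u$. Divide the history of node $i$ into periods at its halvings. Within a period, its sample only grows. If the sample becomes too heavy, it stays so until the period ends. The weight downloaded in a period is thus at most the weight of its final sample.

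The expectation of this weight is at most $\beta$ times the final mass of the period. For a completed period, that mass is at most $7S_i$. The unfinished periods have total mass at most $|\mathcal V|+U$. By \eqref{eq:halve}, the expected weight downloaded is at most
\[
\beta(7U/2+U+|\mathcal V|)\le\beta(14\ell D^\circ+|\mathcal V|).
\]

\subsection{Rounding}

When the loop of frame $\tau$ ends, choose a plan $y$ that witnesses $z\in\mathcal Z_\tau$, without reference to the thresholds. Unit $u$ is sampled with probability $\pi_u=\min\{1,\beta z_u\}$. If operation $o$ needs $u$, put $\hat y_o=y_o/\pi_u$ when $u$ is sampled and $\hat y_o=0$ otherwise. If $o$ needs no unit, put $\hat y_o=y_o$.

For each tally, $\E\psi(\hat y)=\psi(y)\le1$. The random part of $\psi(\hat y)$ is a sum of independent terms, one for each unit with $\pi_u<1$. By \eqref{eq:body}, each term lies between $0$ and $\psi_u(y)/(\beta z_u)\le1/\beta$. Chernoff's bound gives
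\[
\Pr\big[\,|\psi(\hat y)-\psi(y)|>\eta\,\big]\le2e^{-\beta\eta^2/3}.
\]
The sampled weight at node $i$, divided by $S_i$, is a sum of independent terms in $[0,1]$ with mean at most $6\beta$. It exceeds $12\beta$ with probability at most $e^{-2\beta}$.

By the choice of $\beta$, the probability that any tally or node fails is at most $1/N$. If none fails, all sampled units are held. This proves Proposition~\ref{prop:track}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In each frame, we omit clients with zero demand and operations that load an interface of zero capacity. An operation $o$ belongs to a client $c(o)$ and has a load $\rho^o_e$ per request. The load of a vector $y$ on $e$ is $\sum_o\lambda^{(c(o))}(\tau)\rho_e^oy_o$.

If the event in Proposition~\ref{prop:track} fails, the policy drops the demand of that frame. The capacity and storage factors thus hold with certainty.

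\subsection{Single-Function Services}

The units are the pairs $(i,k)$ with $F_k\le S_i$, with weight $F_k$. An operation is an ER of a client whose static source and database form a unit, and it needs that unit. A plan gives each client a probability distribution over its operations, with total loads at most $C_e$. The tallies are the total weight of each client's operations and the loads divided by $C_e$.

A clairvoyant schedule is a reference sequence of cost $D^*(T)$. Apply Proposition~\ref{prop:track} with $\eta=1/2$ and $J,W\le N$, so that $\beta,\ell=O(\log N)$. Under $\hat y$, every client has weight at least $1/2$ and every load is at most $3C_e/2$. Normalizing each client's weight to one serves the frame with loads at most $3C_e$. This proves (i).

\subsection{Symmetric Networks}

We keep the same units and send all static data to the client's source, from where it travels with the live data. Client $c$ has $L_c+1$ \emph{tasks}.
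\begin{itemize}
\item An operation for task $m\ge1$ sends volume $\zeta_m\Xi_m$ along a simple path from a node $i$ to the source. It needs the unit $(i,k_m)$.
\item An operation for task $0$ selects processing nodes and live paths, and needs no unit. It has the usual processing loads. Its $l$th live path carries volume $\Xi_l+\sum_{m\ge l}\zeta_m\Xi_m$.
\end{itemize}
A plan gives each task a probability distribution over its operations, with total loads at most $(1+2\Gamma)C_e$. The tallies are the weight of each task and the loads divided by $(1+2\Gamma)C_e$.

To obtain a plan from a clairvoyant schedule, extend each static path backwards along the live paths to the source, and remove cycles. By \eqref{eq:gamma}, this adds to link $(i,j)$ at most $\Gamma$ times the original live load on $(j,i)$. That is at most $\Gamma C_{ji}=\Gamma C_{ij}$. The larger volumes of task $0$ add at most another $\Gamma C_{ij}$. The schedule is therefore a reference sequence of cost $D^*(T)$.

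Apply Proposition~\ref{prop:track} with $\eta=1/2$ and $J\le2N$, and normalize each task as before. The loads are at most $3(1+2\Gamma)C_e$. Combine the distributions of a client's tasks independently. Each combination delivers every static input to its function, and removing cycles gives an ER with no larger loads. This proves (ii).

\subsection{Clusters}

\subsubsection{Units}
A unit of server $i$ is any set of databases of total size at most $2S_i$, and its weight is $S_i$. A server caches the union of the units it holds. Actual storage and downloads are thus at most twice the corresponding weights. We have $W\le S(N+1)^{2S}$, so $\ell=O(S\log N)$.

Take an optimal clairvoyant schedule for $T$ frames. For each server, split the frames greedily into maximal intervals in which the union of its cache contents has size at most $2S_i$. During each interval, hold this union as a single unit.

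By maximality, the schedule downloads more than $S_i$ after the first frame of an interval and up to the first frame of the next. The resulting sequence of units therefore has cost
\begin{equation}\label{eq:bags}
D^\circ\le D^*(T)+\sum_iS_i .
\end{equation}

\subsubsection{Plans}
A client has two kinds of operations.
\begin{itemize}
\item A \emph{visit} specifies a server, one of its units, an interval $[l,l']$ of functions and a set $\mathcal I\subseteq[l,l']$ of \emph{imports}. The unit must contain $k_m$ for every $m\in[l,l']\setminus\mathcal I$. The server receives the live input of function $l$ and the imported static inputs from the gateway. It runs the functions and returns the live output.
\item A \emph{fetch} for function $m$ specifies a server and one of its units that contains $k_m$. It sends the static input of $m$ to the gateway.
\end{itemize}
An \emph{itinerary} consists of visits whose intervals partition $\{1,\dots,L_c\}$, together with one fetch for each import. Removing cycles from an itinerary gives an ER with no larger loads. Conversely, an ER splits into an itinerary with the same loads, by taking maximal runs of functions at one server.

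A plan gives each client a convex combination of the indicator vectors of its itineraries, with total loads at most $C_e$. The sequence in \eqref{eq:bags} is then a reference sequence.

The tallies are the loads divided by $C_e$ and, for each client,
\begin{itemize}
\item $\mathrm{vis}_{l,l'}$, the weight of the visits with interval $[l,l']$;
\item $\mathrm{imp}_m$, the weight of the visits that import $m$;
\item $\mathrm{fet}_m$, the weight of the fetches for $m$.
\end{itemize}
Each is at most one on plans, and $J=O(N^2)$. On every plan, $\mathrm{imp}_m=\mathrm{fet}_m$. Moreover, the values $\mathrm{vis}_{l,l'}$ form a unit flow from $1$ to $L_c+1$ on the arcs $(l,l'+1)$.

\subsubsection{Reassembling the Routes}
Apply Proposition~\ref{prop:track} with $\eta=1/(6L^2)$, so that $\beta=O(L^4\log N)$. Fix a client, and give arc $(l,l'+1)$ the capacity $\mathrm{vis}_{l,l'}(\hat y)$. There are at most $L^2$ arcs, so every cut has capacity at least $1-L^2\eta$.

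Take a flow of this value and decompose it into paths. On each arc, split the flow among the visits in proportion to $\hat y$. We obtain weighted sequences of visits that use each visit $o$ with total weight at most $\hat y_o$.

The sequences that import $m$ have total weight at most
\[
\mathrm{imp}_m(\hat y)\le\mathrm{fet}_m(\hat y)+2\eta .
\]
For each $m$, discard weight at most $2\eta$ from these sequences so that the fetches in $\hat y$ suffice. Assign fetches to the remaining imports in proportion to $\hat y$. The resulting itineraries use only held units, and have total weight at least
\[
1-(L^2+2L)\eta\ge1/2 .
\]
Summed over all clients, their loads are at most those of $\hat y$, hence at most $(1+\eta)C_e$. Normalizing each client's weight to one serves the frame with loads at most $3C_e$.

Finally, $\chi=24\beta=O(L^4\log N)$. By Proposition~\ref{prop:track} and \eqref{eq:bags}, we may take $R=28\beta\ell=O(SL^4\log^2N)$. This proves (iii). \hfill$\blacksquare$

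\end{document}
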